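# Change-Point Tests in a Functional Sample with Any Number of Empirical Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the null distribution of the maximal CUSUM and $p$-variation statistics when the number $d$ of estimated principal components tends to infinity at an arbitrary rate. Explicit Gumbel critical values are asymptotically valid uniformly over all sample sizes and all exchangeable samples, with no condition on moments or eigenvalues. They are asymptotically exact if and only if most scores have sample kurtosis $o(n/\log^2 d)$. The proof gives the exact tail asymptotics of the $p$-variation of the Brownian bridge and an asymptotically sharp Dvoretzky–Kiefer–Wolfowitz inequality for arbitrary weights.

**Keywords:** $p$-variation; functional change-point detection; principal components; weighted empirical process; Gumbel law

**MSC:** 62R10; 60G70; 60F10

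## 1. Introduction

Let $X_1,\dots,X_n$ be random curves in $L_2=L_2(0,1)$ of the form
$$X_i=g_i+Y_i,\qquad i=1,\dots,n,\tag{1}$$
with deterministic $g_i$ and i.i.d. errors $Y_i$. The hypothesis of no change is $H_0: g_1=\dots=g_n$. Write $(\widehat\lambda_j,\widehat\psi_j)$ for the eigenpairs, in decreasing order, of
$$\widehat\Gamma_n=\frac1n\sum_{i=1}^n(X_i-\overline X_n)\otimes(X_i-\overline X_n).$$
For $p>2$, Danielius and Račkauskas [1] test $H_0$ with
$$\widehat T_{n,m}(d,p)=\max_{j\le d}\frac1{\sqrt{\widehat\lambda_j}}\ \max_{0=k_0\le\dots\le k_m=n}\Big\{\sum_{l=1}^m\Big|\sum_{k_{l-1}<i\le k_l}\langle X_i-\overline X_n,\widehat\psi_j\rangle\Big|^p\Big\}^{1/p}.\tag{2}$$
We allow empty blocks, as does the $(m,p)$-variation of the polygonal CUSUM process. The value $m=\infty$ means that the number of blocks is unrestricted. For $m=2$, the statistic is $2^{1/p}$ times the maximal CUSUM statistic $\widehat T_{n,1}(d)$ of [1].

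The limits of (2) are found in [1] for fixed $d$ and distinct eigenvalues. Growing $d$ is considered there only for the CUSUM statistic with the true eigenpairs, and only after letting $n\to\infty$. We ask how many *estimated* components can be used in (2).

Earlier results rely on estimating the eigenspaces well. Berkes et al. [2] keep $d$ fixed, as does Torgovitski [3], who needs only the last spectral gap. Fremdt et al. [4] let $d$ grow in a sum-type statistic, provided that $d$ is much smaller than $n$ and the eigenvalues and their gaps decay slowly. Jirak [5] obtains a Gumbel limit for many CUSUM statistics in prescribed coordinates, under moment and dependence conditions.

We show that any number of components can be used. Put
$$K_2=2,\qquad K_3=16/3,\qquad K_m=8\quad(4\le m\le\infty).\tag{3}$$
Then, for every real $z$,
$$\lim_{d\to\infty}\ \sup\ P\Big(2^{1-2/p}\,n^{-1}\widehat T^{\,2}_{n,m}(d,p)>\log(K_md)+z\Big)=1-\exp\{-e^{-z}\},\tag{4}$$
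where the supremum is over all $n$ and all exchangeable samples. We also determine exactly when the Gumbel limit is attained. For Gaussian curves with a covariance of infinite rank, it is attained even with all $n-1$ components.

The method starts from the permutation principle [6]. Given the unordered sample, the normalized scores are fixed orthonormal vectors whose coordinates appear in random order. Efron [7] and Pinelis [8] use random signs in a similar way for the Student and Hotelling statistics.

This reduction leads to the tail of a weighted empirical process. For the supremum norm, the sharp bound with equal weights is due to Massart [9]. Wei and Dudley [10] prove a counterpart for two samples of equal size, and Marcus and Zinn [11] treat arbitrary weights with a smaller constant in the exponent. For the $p$-variation of the Brownian bridge, we know only of the logarithmic asymptotics given by general Gaussian theory [12]. Formula (4) requires both the exponent and the prefactor, uniformly in the weights.

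Section 2 states the probabilistic results, Section 3 applies them to the tests, and Section 4 gives examples. The two main proofs occupy Section 5.

## 2. Weighted Empirical Process and Its Tail Asymptotics

For $f:[0,1]\to\mathbb R$, let
$$v_{m,p}(f)=\sup_{0=t_0\le\dots\le t_m=1}\sum_{l=1}^m|f(t_l)-f(t_{l-1})|^p,\qquad v_{\infty,p}=\sup_mv_{m,p},\qquad \|f\|_{(p)}=v_{\infty,p}^{1/p}(f).$$
Throughout, $2<q<p$ and $m\in\{2,3,\dots,\infty\}$ are fixed. We work with the seminorm
$$N(f)=\big(v_{m,p}(f)/2\big)^{1/p}.$$
If $m=2$ and $f(0)=f(1)=0$, then $N(f)=\|f\|_\infty$. We shall use the elementary inequality
$$\|f\|_{(p)}^p\le\|f\|_{(q)}^q\,(2\|f\|_\infty)^{p-q}.\tag{5}$$

Let $\mathcal A$ be the set of vectors $a=(a_1,\dots,a_n)$, of any length, with $\sum a_i=0$ and $\sum a_i^2=1$. For independent uniform variables $U_i$ on $(0,1)$, define
$$Z_a(t)=\sum_ia_i\mathbf 1\{U_i\le t\}=\sum_ia_i\big(\mathbf 1\{U_i\le t\}-t\big).\tag{6}$$
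The successive values of $Z_a$ are the partial sums of a uniform random permutation of $a$. For $x>0$, set
$$L=2x^2-\sum_i\log\cosh(2xa_i),\qquad D=\sum_i\tanh(2xa_i),\qquad \Theta(a,x)=\exp\Big\{-L+\frac{D^2}{8x^2}\Big\}.\tag{7}$$

**Lemma 1.** *With absolute constants,*
$$e^{-L}\le\Theta\le e^{-L/3}\le1,\qquad |x\,\partial_x\Theta|\le C,\qquad 1-\Theta\asymp\min\Big\{1,\ x^4\sum_ia_i^4\Big\}.$$

**Proof.** Put $u_i=2x|a_i|$ and $w(u)=u-\tanh u$. Then
$$L=\sum_i\int_0^{u_i}w\asymp\sum_i\min(u_i^4,u_i^2),\qquad |D|\le D^*:=\sum_iw(u_i).$$
Since $w'(u)/u^2$ decreases, $w(u)/u^3$ decreases from $1/3$. Hence $uw'(u)\le3w(u)$ and $uw(u)\le4\int_0^uw$. By the Cauchy–Schwarz inequality,
$$(D^*)^2\le4x^2\sum_i\frac{w(u_i)^2}{u_i^2}\le\frac{4x^2}3\sum_iu_iw(u_i)\le\frac{16}3x^2L.$$
This gives the first assertion and then the third. Moreover, $|x\partial_xL|\le4L$ and $|x\partial_xD|\le3D^*$, so $|x\partial_x\Theta|\le CLe^{-L/3}$. □

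The main probabilistic results are Theorems 1 and 3. Their proofs are deferred to Section 5.

**Theorem 1.** *With $K_m$ given by (3),*
$$\lim_{x\to\infty}\ \sup_{a\in\mathcal A}\Big|e^{2x^2}P\big(N(Z_a)>x\big)-K_m\Theta(a,x)\Big|=0.\tag{8}$$

Two consequences are of independent interest.

**Theorem 2.** *(a) For a standard Brownian bridge $B$,*
$$P\big(v_{m,p}^{1/p}(B)>u\big)\sim K_m\exp\{-2^{1-2/p}u^2\},\qquad u\to\infty.$$

*(b) There is a bounded function $\epsilon$, depending only on $m$ and $p$ and vanishing at infinity, such that*
$$P\big(N(Z_a)>x\big)\le(K_m+\epsilon(x))\,e^{-2x^2},\qquad x>0,$$
*for all weights with $\sum a_i^2=1$. Here $Z_a$ is the last expression in (6), and $\sum a_i$ need not vanish.*

**Proof.** Let $\epsilon(x)$ be the supremum of the difference in (8) over $a\in\mathcal A$ and all levels $x'\ge x$.

(a) Take $n/2$ weights equal to $n^{-1/2}$ and $n/2$ equal to $-n^{-1/2}$. By Donsker's theorem, versions of $Z_a$ converge uniformly to $B$. The norms $\|Z_a\|_{(q)}$ are bounded in probability by Lemma 2 below, and $\|B\|_{(q)}<\infty$. Thus (5) gives $N(Z_a)\to N(B)$ in law. Since $\Theta(a,x)\to1$ for fixed $x$, we get $|e^{2x^2}P(N(B)>x)-K_m|\le\epsilon(x)$ at continuity points, and hence everywhere by right continuity.

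(b) For $a\in\mathcal A$, use $\Theta\le1$. In general, append $k$ weights equal to $-k^{-1}\sum a_i$ and normalize. As $k\to\infty$, the resulting processes converge uniformly to $Z_a$ almost surely. Lower semicontinuity of $N$ and Fatou's lemma finish the proof. □

Processes with orthogonal weights are dependent when they are built from the same $U_i$. Their high exceedances are nevertheless asymptotically independent, even if some weights are large.

**Theorem 3.** *Let $d\to\infty$ with $2x^2-\log d$ bounded. Then, uniformly over $n$ and over orthonormal families $(a^j)$ of at most $d$ vectors in $\mathcal A\cap\mathbb R^n$,*
$$P\Big(\max_jN(Z_{a^j})\le x\Big)=\exp\Big\{-K_me^{-2x^2}\sum_j\Theta(a^j,x)\Big\}+o(1).$$

## 3. Test Statistics

We replace $H_0$ by a weaker requirement on the sample.

**Assumption 1.** *The sample $(X_1,\dots,X_n)$ is exchangeable, and the eigenfunctions $\widehat\psi_j$ are chosen as measurable functions of $\widehat\Gamma_n$.*

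Define the normalized scores and their sample kurtoses by
$$a_{ij}=\frac{\langle X_i-\overline X_n,\widehat\psi_j\rangle}{(n\widehat\lambda_j)^{1/2}},\qquad a^j=(a_{ij})_{i\le n},\qquad \widehat\kappa_j=n\sum_ia_{ij}^4,$$
and put
$$\widehat\Theta=\frac1d\sum_{j\le d}\Theta\Big(a^j,\sqrt{\tfrac12\log d}\Big),\qquad \widehat G=2^{1-2/p}\,n^{-1}\widehat T^{\,2}_{n,m}(d,p)-\log(K_md).$$
A component with $\widehat\lambda_j=0$ contributes zero to (2) and to $\widehat\Theta$, and for it we set $\widehat\kappa_j=\infty$.

**Theorem 4.** *Let Assumption 1 hold and let $d\to\infty$. The size $n$ and the law of the sample may depend on $d$ in any way.*

*(a) For every real $z$, uniformly in $n$ and in the law,*
$$P(\widehat G\le z)=E\exp\{-\widehat\Theta e^{-z}\}+o(1)\ \ge\ \exp\{-e^{-z}\}+o(1).\tag{9}$$

*(b) $\widehat G$ converges to the standard Gumbel law if and only if*
$$\frac1d\sum_{j\le d}\min\Big\{1,\ \frac{\widehat\kappa_j\log^2d}{n}\Big\}\xrightarrow{\ \mathrm P\ }0.\tag{10}$$

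**Proof.** The vectors $a^j$ belong to $\mathcal A$. They are orthonormal because $\langle\widehat\Gamma_n\widehat\psi_j,\widehat\psi_k\rangle=\widehat\lambda_j\delta_{jk}$.

Take $U_1,\dots,U_n$ independent of the sample, and reorder the sample according to increasing $U_i$. This changes neither its law nor $\widehat\Gamma_n$. Therefore $2^{-1/p}n^{-1/2}\widehat T_{n,m}(d,p)$ has the law of $\max_jN(Z_{a^j})$.

Apply Theorem 3 conditionally on the sample, with $2x^2=\log(K_md)+z$. By the derivative bound in Lemma 1, replacing $x$ by $(\frac12\log d)^{1/2}$ in $\Theta$ costs $o(1)$. This proves (a).

Since $\widehat\Theta\le1$, formula (9) shows that the Gumbel limit is equivalent to $\widehat\Theta\to1$ in probability. By the last assertion of Lemma 1, this is equivalent to (10). □

### 3.1. One Change-Point

For $\alpha\in(0,1)$, let $z_\alpha=-\log(-\log(1-\alpha))$. By Theorem 4 with $m=2$, the test
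$$2n^{-1}\widehat T^{\,2}_{n,1}(d)>\log(2d)+z_\alpha$$
has asymptotic size at most $\alpha$. Under (10), the variable
$$\sqrt{8\log d}\;n^{-1/2}\widehat T_{n,1}(d)-2\log d-\log2$$
is asymptotically Gumbel.

The iterated limit in Theorem 6 of [1] has $\log\log d$ in place of $\log2$. That term comes from a superfluous factor $u^2$ in the tail of $\|B\|_\infty$ used there, and it should be replaced by $\log 2$.

### 3.2. Several or an Unknown Number of Change-Points

For general $m$, including $m=\infty$, the test is
$$\widehat T_{n,m}(d,p)>2^{1/p}\sqrt{\tfrac n2\big(\log(K_md)+z_\alpha\big)}.\tag{11}$$
The critical value is the same for all $m\ge4$. The proof explains why. A path with large $p$-variation has one long rise and one long fall, and further partition points help only by catching a small dip at either end.

These statements are limits as $d\to\infty$ for fixed $p$, and we give no rate. For moderate $d$, permuting the rows of $(a_{ij})$ provides a finite-sample calibration.

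## 4. Examples

**Theorem 5.** *Let $H_0$ hold in (1) and let $d\to\infty$. Condition (10) is satisfied in each of the following cases.*

*(a) The errors are Gaussian, their covariance operator has rank at least $d$, and $d\le n-1$.*

*(b) The errors have a fixed law with $E\|Y_1\|^4<\infty$, and the eigenvalues $\lambda_j$ of their covariance operator $\Gamma$ satisfy $\sqrt n\,\lambda_d/\log d\to\infty$.*

**Proof.** (a) Here $\widehat\lambda_d>0$ almost surely. An orthogonal $n\times n$ matrix fixing $(1,\dots,1)$, applied to the sample, preserves both its law and $\widehat\Gamma_n$. Each $a^j$ is therefore uniform on the sphere $\mathcal A\cap\mathbb R^n$, so $E\widehat\kappa_j\le C$. It remains to note that $n^{-1}\log^2d\to0$.

(b) We have $|\widehat\lambda_d-\lambda_d|\le\|\widehat\Gamma_n-\Gamma\|_{HS}=O_P(n^{-1/2})$. Hence
$$\max_{j\le d}\widehat\kappa_j\le\widehat\lambda_d^{-2}\,\frac1n\sum_i\|X_i-\overline X_n\|^4=O_P(\lambda_d^{-2}).\qquad\square$$

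Theorems 4 and 5(a) together prove (4).

Condition (10) can fail. Let $(e_j)$ be orthonormal and let the sample consist of the $2d$ curves $\pm e_j/j$ in random order. Each score vector then has two nonzero entries, and $n^{-1/2}\widehat T_{n,m}(d,p)$ stays bounded.

The uniformity in (4) is lost if the *true* eigenpairs are used. Take i.i.d. standardized scores with symmetric Pareto tails, and fix $n\ge2$. The statistic then grows like a power of $d$, so the rejection probability tends to one.

## 5. Proof of Theorems 1 and 3

For Theorem 1 we tilt the measure at the location of the maximum, following the idea of Siegmund and Yakir [13]. As in Talagrand [14], the Berry–Esseen theorem recovers the factor lost by the exponential bound. For Theorem 3 we use a Lindeberg-type interpolation with a smooth maximum, as in [15]. Our interpolation, however, leads to independent copies of the processes, which need not be close to Gaussian.

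Below, $x$ is large. All constants and $o(\cdot)$ terms are uniform in $a\in\mathcal A$.

### 5.1. Auxiliary Results

Write $Z=Z_a$ and
$$\theta=4x,\qquad h=x^{-2},\qquad b_i=\theta a_i,\qquad Q=\sum_i\min(b_i^4,b_i^2).$$
Then $\sum b_i=0$, $\sum b_i^2=16x^2$ and $Q\asymp L$. Let $\omega(J)$ be the oscillation of $Z$ on an interval $J$. Let $\Lambda_t$ be the polygonal line through $(0,0)$, $(t,1)$ and $(1,0)$, and put $\Lambda=\Lambda_{1/2}$. We call any multiple of some $\Lambda_t$ a *tent*.

For $0<t<1$, put $M_i=1-t+te^{b_i}$ and $M(t)=\prod_iM_i$, and define $dP_t=e^{\theta Z(t)}dP/M(t)$. Under $P_t$ the $U_i$ are independent, with densities $e^{b_i}/M_i$ on $(0,t]$ and $1/M_i$ on $(t,1)$. In particular, $E_tZ=\mu_t\Lambda_t$ is a tent. For $t\in[1/3,2/3]$, these densities are at most $3$ and differ from $1$ by at most $C|b_i|$.

**Lemma 2.** *Let the $U_i$ be independent, with arbitrary densities on $(0,1)$.*

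*(a) For $r>2$ and $y\ge0$, $\ P(\|Z-EZ\|_{(r)}>C_r+y)\le e^{-y^2/2}$.*

*(b) If the densities are at most $3$, then for real $c_i$ the oscillation $\Omega$ on $J$ of $s\mapsto\sum c_i(\mathbf 1\{U_i\le s\}-P(U_i\le s))$ satisfies*
$$Ee^{\Omega}\le4\exp\Big\{24|J|\sum_ic_i^2e^{4|c_i|}\Big\}.$$

**Proof.** Symmetrize with random signs $\sigma_i$. Given the $U_i$, the process $\sum\sigma_ia_i\mathbf 1\{U_i\le s\}$ is a martingale with terminal variance one. Lépingle's inequality [16] bounds the $L^2$ norm of the $r$-variation norm of a martingale by a constant times its terminal $L^2$ norm. Hence $E\|Z-EZ\|_{(r)}\le C_r$. Changing $U_i$ changes this norm by at most $2|a_i|$, so the bounded differences inequality gives (a).

For (b), symmetrization and Lévy's inequality give
$$Ee^\Omega\le2E\exp\Big\{4\Big|\sum_i\sigma_ic_i\mathbf 1\{U_i\in J\}\Big|\Big\}\le4\prod_i\big(1+3|J|(\cosh4c_i-1)\big).\qquad\square$$

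In the centered form of (6), the terms with $|b_i|>R\ge1$ contribute at most $Q/R$ to $\theta\omega(J)$. The mean of the remaining terms contributes at most $C|J|\sum_{|b_i|\le R}b_i^2$. Thus, under $P$ and under $P_t$ with $t\in[1/3,2/3]$,
$$Ee^{\nu\theta\omega(J)}\le4\exp\Big\{\frac{\nu Q}R+C\nu^2|J|\sum_{|b_i|\le R}b_i^2e^{4\nu|b_i|}\Big\},\qquad \nu\ge1,\quad 1\le R\le\infty.\tag{12}$$

**Lemma 3.** *For $0<t<1$,*
$$M(t)\le\exp\{2x^2-cQ-cx^2(t-\tfrac12)^2\}.\tag{13}$$

**Proof.** With $l=\log(t/(1-t))$, Taylor's formula gives
$$\frac{b^2}8+tb-\log(1-t+te^b)=\frac{b^2}4\int_0^1(1-r)\tanh^2\frac{rb+l}2\,dr.$$
On a subset of $[0,1/2]$ of measure at least $1/4$, we have $|rb+l|\ge\max(|b|,|l|)/8$. The right side is therefore at least $cb^2\min(1,b^2+l^2)$. Sum over $b=b_i$ and use $|l|\ge4|t-1/2|$. □

**Lemma 4.** *For every $\varepsilon>0$ there are $c,C>0$ such that*
$$P\Big(N(Z)>x,\ \min_\pm\|Z\pm x\Lambda\|_{(p)}>\varepsilon x\Big)\le Ce^{-(2+c)x^2}.$$
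*If $Q\ge\varepsilon x^2$, the same bound holds for $P(N(Z)>x)$.*

**Proof.** Call an event negligible if it satisfies a bound of this form. Fix small $\delta,\delta'>0$. Let $f$ interpolate $Z$ linearly on a grid of $k$ equal cells.

Apply (12) with $\nu=2/\delta'$, $R=16\nu$ and $k$ fixed but large. It shows that $\omega(J)>\delta'x$ has probability at most $4e^{-6x^2}$ for each cell $J$. By Lemma 2, $\{\|Z\|_{(q)}>4x\}$ is negligible. Also $\|f\|_{(q)}\le\|Z\|_{(q)}$, since the variation of a polygonal line is attained at vertices. For small $\delta'$, (5) now gives $\|Z-f\|_{(p)}\le\delta x$ outside a negligible event.

Half the total variation of $f$ is the maximum of $2^k$ centered sums $\sum a_i\phi(U_i)$, where $\phi=\pm1/2$ is constant on cells. By Hoeffding's inequality, it exceeds $(1+\delta)x$ only on a negligible event.

Suppose that none of these events occurs and that $N(Z)>x$. Then $N(f)>(1-\delta)x$. Take a partition witnessing this, with largest rise $u$ and largest fall $v$. The rises and the falls each sum to at most $(1+\delta)x$, so
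$$(u^{p-1}+v^{p-1})(1+\delta)x\ge2(1-\delta)^px^p.$$
Hence $u,v\ge(1-C_p\delta)x$, and all other increments have total size at most $C_p\delta x$. It follows that $\big||Z(t)|-x\big|\le C_p\delta x$ at some grid point $t$.

By the symmetry $a\mapsto-a$, it suffices to treat $Z(t)>0$. For any event $\mathcal B$, (13) yields
$$P\big(Z(t)\ge(1-C_p\delta)x,\ \mathcal B\big)\le\exp\{-2x^2+4C_p\delta x^2-cQ-cx^2(t-\tfrac12)^2\}\,P_t(\mathcal B).$$
Let $\varepsilon_1$ be a small multiple of $\varepsilon$, and let $\delta$ be a small multiple of $\varepsilon_1^2$. The bound is negligible if $Q\ge\varepsilon x^2$ or $|t-1/2|\ge\varepsilon_1$. By Lemma 2, it is also negligible for $\mathcal B=\{\|Z-\mu_t\Lambda_t\|_{(p)}>\varepsilon_1x\}$.

In the remaining case, $|\mu_t-x|\le2\varepsilon_1x$ and $\|\Lambda_t-\Lambda\|_{(p)}\le C\varepsilon_1$. Thus $\|Z-x\Lambda\|_{(p)}\le\varepsilon x$. □

Define
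$$H=\max Z,\qquad \xi_0=-\min_{[0,1/4]}Z,\qquad \xi_1=-\min_{[3/4,1]}Z.$$
Let $\tau$ be the first time at which $Z=H$, and let $y$ be the $\|\cdot\|_{(p)}$-distance from $Z$ to the set of tents. Put
$$G_2=0,\qquad G_3(u,v)=\tfrac12\max(u,v),\qquad G_m(u,v)=\tfrac12(u+v)\quad(m\ge4).$$

**Lemma 5.** *If $\|Z-x\Lambda\|_{(p)}\le\varepsilon x$ with $\varepsilon\le1/30$, then*
$$0\le N(Z)-H-G_m(\xi_0,\xi_1)\le C_p\Big(\frac{\xi_0^2+\xi_1^2}x+\frac{y^p}{x^{p-1}}\Big).\tag{14}$$

**Proof.** For $m=2$ we have $N(Z)=H$, so let $m\ge3$. For the lower bound, partition at $\tau$ and at the two minima, or at the deeper minimum if $m=3$, and use convexity.

For the upper bound, take a tent of height $\mu$ at distance $y'\le2\varepsilon x$ from $Z$. Then $|\mu-H|\le y'$. Fix a partition. The positive increments of the tent sum to at most $\mu$. If none of them exceeds $\mu-4y'$, then the positive increments of $Z$ have $\ell_p$ norm at most
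$$(\mu-4y')^{1-1/p}\mu^{1/p}+y'\le\mu-y'\le H.$$

Otherwise, call the interval carrying that increment the main rise. On it $\Lambda$ increases by at least $1-14\varepsilon>1/2$, so it starts in $[0,1/4)$ and ends in $(1/4,3/4)$. The increment of $Z$ on it is at most $H+\xi_0$, and at most $H$ if it is the first interval. The other positive increments of $Z$ have $\ell_p$ norm at most $5y'$.

Treating falls in the same way, we bound the sum of $p$th powers by
$$(H+\tilde\xi_0)^p+(H+\tilde\xi_1)^p+2(5y')^p.$$
Here $\tilde\xi_0=\xi_0$ if there is a main rise that is not the first interval, and $\tilde\xi_0=0$ otherwise. The definition of $\tilde\xi_1$ is symmetric. Both can be nonzero only if there are at least four intervals. Divide by two, expand the $p$th root around $H\asymp x$, and let $y'\downarrow y$. □

Set $\varkappa_t=\sup_{|J|\le h}\big(E_te^{40\theta\omega(J)}\big)^{1/40}$.

**Lemma 6.** *There is $\delta_0>0$ such that the following hold when $|t-1/2|\le\delta_0$ and $Q\le\delta_0x^2$.*

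*(a) $E_t\exp\{\frac23\theta(\xi_0+\xi_1)\}\le C\varkappa_t^2$.*

*(b) For $A\ge1$, outside an event of $P_t$-probability at most $C\varkappa_te^{-cA}$, we have $Z(s)<Z(t)$ for $|s-t|\ge Ah$, and $Z>0$ on $[Ah,1/4]\cup[3/4,1-Ah]$.*

**Proof.** Let $Z(J)$ denote the increment over $J$. For intervals $J\subset[0,t]$ and $J'\subset[t,1]$,
$$E_te^{\frac34\theta(Z(J')-Z(J))}=\prod_i\Big(1+|J|\frac{e^{b_i/4}-e^{b_i}}{M_i}+|J'|\frac{e^{3b_i/4}-1}{M_i}\Big).$$
The two fractions are bounded functions of $b_i$. They equal
$$\mp\tfrac34b_i-\big(\tfrac3{32}+O(\delta_0)\big)b_i^2+O\big(\min(|b_i|^3,b_i^2)\big).$$
Since $\sum\min(|b_i|^3,b_i^2)\le4x\sqrt Q$, each fraction sums over $i$ to at most $-x^2$ when $\delta_0$ is small. Therefore
$$E_te^{\frac34\theta(Z(J')-Z(J))}\le e^{-x^2(|J|+|J'|)}.\tag{15}$$

Cover $[0,1/4]$ and $[3/4,1]$ by cells of length $h$, numbered from the ends of $[0,1]$. On each cell, bound $-Z$ by its value at an endpoint plus the oscillation. By (15) and Hölder's inequality with exponents $9/8,18,18$, the pair of cells $(k,l)$ contributes at most $\varkappa_t^2e^{-8(k+l)/9}$ to the expectation in (a). Summing proves (a).

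In the same way, by Markov's inequality, a cell at distance $kh$ from $t$, $0$ or $1$ violates the corresponding inequality in (b) with probability at most $\varkappa_te^{-8k/9}$. Sum over $k\ge A-1$. □

### 5.2. Proof of Theorem 1

Fix a small $\varepsilon>0$. By Lemmas 1 and 4 we may assume $Q\le\varepsilon x^2$. Put
$$\mathcal E=\{N(Z)>x,\ \|Z-x\Lambda\|_{(p)}\le\varepsilon x\}.$$
Since $\Theta(-a,x)=\Theta(a,x)$, it suffices by Lemma 4 to prove that $e^{2x^2}P(\mathcal E)=\frac12K_m\Theta(a,x)+o(1)$.

*Step 1: change of measure.* Let
$$\zeta_t=e^{\theta(x-Z(t))}\,\mathbf 1\{\mathcal E,\ t\le\tau<t+h\}.$$
On $\mathcal E$ we have $|\tau-1/2|\le\varepsilon$. Fubini's theorem gives
$$e^{2x^2}P(\mathcal E)=x^2\int_{|t-1/2|\le2\varepsilon}e^{-2x^2}M(t)\,E_t\zeta_t\,dt.\tag{16}$$
Also $\xi_0,\xi_1,y\le\varepsilon x$ on $\mathcal E$, and $y\le\|Z-E_tZ\|_{(p)}$. For small $\varepsilon$, (14) therefore implies
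$$\zeta_t\le\overline\zeta_t:=\exp\Big\{\theta\omega([t,t+h])+\tfrac35\theta(\xi_0+\xi_1)+\tfrac1{160}\|Z-E_tZ\|_{(p)}^2\Big\}.$$
Here we used $y^p/x^{p-2}\le\varepsilon^{p-2}y^2$. Lemmas 2 and 6 and Hölder's inequality with exponents $40,10/9,40$ give
$$\|\overline\zeta_t\|_{L^{20/19}(P_t)}\le C\varkappa_t^3.\tag{17}$$

By (12), $\varkappa_t\le C_Re^{Q/R}$. For $R$ large and fixed, (13) then bounds (16) by $Cxe^{-cQ}$. This settles the case $Q>(\log x)^{3/2}$, in which $\Theta\to0$ as well.

Assume from now on that $Q\le(\log x)^{3/2}$. Then
$$\max_i|b_i|\le(\log x)^{3/4},\qquad \sum_ib_i^4\le2\log^3x,\qquad \sum_i|b_i|^3\le Cx(\log x)^{3/2}.\tag{18}$$
Consequently $\sum b_i^2e^{4\nu|b_i|}\sim16x^2$ for each fixed $\nu$. Taking $R=\infty$ in (12) gives $\varkappa_t\le C$. By (13), the range $|t-1/2|>x^{-1}\log x$ contributes $o(1)$ to (16).

In Steps 2 and 3 we argue along an arbitrary sequence $(x,a,t)$ with $x\to\infty$ and $|t-1/2|\le x^{-1}\log x$. The conclusions are therefore uniform.

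*Step 2: the local limit.* We have
$$\pi_i:=P_t(U_i\le t)=t+t(1-t)b_i+O\big(|t-\tfrac12|b_i^2+|b_i|^3\big).$$
By (18), $\mu_t=\sum a_i\pi_i=x+o(1)$ and $\operatorname{Var}_tZ(t)=\sum a_i^2\pi_i(1-\pi_i)\to1/4$.

Under $P_t$, the four processes
$$\theta Z(rh),\qquad \theta Z(1-rh),\qquad \theta\big(Z(t)-Z(t\pm rh)\big),\qquad r\ge0,$$
converge jointly in law, locally uniformly, to independent copies of $8r+4W(r)$, where $W$ is a Wiener process. Indeed, they are sums of independent terms. Their means tend to $8r$, their variances tend to $16r$, and increments over disjoint intervals have covariance $O(x^2h^2)$. The Lyapunov sum is $O(h\sum|b_i|^3)=o(1)$. For tightness, (12) gives $\limsup P_t(\theta\omega(J)>u)\le4e^{-cu^2/\delta}$ when $|J|=\delta h$ and $\delta$ is small.

Put $\ell=h\log^2x$, and call $[0,\ell]$, $[t-\ell,t+\ell]$ and $[1-\ell,1]$ the windows. Let $\xi_0',\xi_1'$ be the maxima of $-Z$ on the outer windows. Let $H'$ be the maximum of $Z-Z(t)$ on the middle window, first attained at $\tau'$. By Lemma 6(b) and the continuous mapping theorem,
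$$\big(\theta\xi_0',\ \theta\xi_1',\ \theta H',\ (\tau'-t)/h\big)\xrightarrow{\ \mathcal D\ }(\eta_0,\eta_1,H^*,\tau^*).$$
Here $\eta_0,\eta_1$ are independent standard exponential variables, since this is the law of $-\min_r(8r+4W(r))$. They are independent of $(H^*,\tau^*)$, and $\tau^*$ has no atoms.

Let $V=\theta\big(H'+G_m(\xi_0',\xi_1')\big)$ and $I=\mathbf 1\{t\le\tau'<t+h\}$. Since $e^VI\le\overline\zeta_t$, (17) provides uniform integrability. Thus
$$E_t[e^VI]\to c_0\,Ee^{G_m(\eta_0,\eta_1)},\qquad c_0=E[e^{H^*};\,0\le\tau^*<1].\tag{19}$$

*Step 3: integration over the height.* Let $\mathcal G$ be the event that $\|Z-E_tZ\|_{(p)}\le\log x$, that $\theta(\xi_0+\xi_1)\le\log^2x$, and that the inequalities of Lemma 6(b) hold with $A=\log^2x$. Then $P_t(\mathcal G^c)\le Ce^{-c\log^2x}$. By (17), $\theta E_t[\overline\zeta_t;\mathcal G^c]\to0$.

On $\mathcal G$ we have $\|Z-x\Lambda\|_{(p)}\le C\log x$, and the extrema defining $H,\xi_0,\xi_1$ lie in the windows. By (14),
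$$0\le\theta N(Z)-\theta Z(t)-V\le r_x$$
for a deterministic $r_x\to0$. Hence, on $\mathcal G$, the variable $\zeta_t$ lies between $\zeta^{(0)}$ and $\zeta^{(r_x)}$, where
$$\zeta^{(r)}=e^{\theta(x-Z(t))}\,\mathbf 1\{\theta(x-Z(t))<V+r\}\,I\ \le\ e^r\,\overline\zeta_t.$$

Condition on which $U_i$ fall in the windows and on their positions. This determines $V$ and $I$. Conditionally, $Z(t)$ is a constant plus a weighted sum of independent Bernoulli variables with parameters $\pi_i+O(\ell)$. Let $\tilde\mu$ and $\tilde\sigma^2$ be its conditional mean and variance.

We have $E_t\tilde\sigma^2=\operatorname{Var}_tZ(t)+O(\ell)$ and $\tilde\sigma^2\le1/4$. It follows that $\tilde\sigma^2\to1/4$ and $\tilde\mu-x\to0$ in probability. Moreover, $\tilde\sigma^2$ is a sum of independent terms with values in $[0,a_i^2/4]$. Hoeffding's inequality and (18) give $P_t(\tilde\sigma^2<1/8)\le e^{-x^3}$, so this event can be discarded by (17).

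When $\tilde\sigma^2\ge1/8$, the Berry–Esseen error for $Z(t)$ is at most $C\sum|a_i|^3=o(1/x)$. The function
$$z\mapsto\theta e^{\theta(x-z)}\mathbf 1\{\theta(x-z)<V+r\}$$
has integral $e^{V+r}$ and total variation $2\theta e^{V+r}$. The conditional mean of $\theta\zeta^{(r)}$ is therefore $e^{V+r}I(\chi+o(1))$, with a deterministic bound on the error. Here $\chi$ is the average of the normal density with parameters $(\tilde\mu,\tilde\sigma^2)$ at $x+(\eta-V-r)/\theta$, over a standard exponential $\eta$.

The variable $\chi$ is bounded and tends to $\sqrt{2/\pi}$ in probability. With (19), we obtain
$$\theta E_t\zeta_t\to c_0\sqrt{2/\pi}\;Ee^{G_m(\eta_0,\eta_1)}.\tag{20}$$

*Step 4: integration over the location.* For $|s|\le x^{-1}\log x$,
$$e^{-2x^2}M(\tfrac12+s)=e^{-L}\prod_i\big(1+2s\tanh(b_i/2)\big)=\exp\{-L+2sD-8x^2s^2+o(1)\},$$
because $\sum\tanh^2(b_i/2)=4x^2+O(Q)$. The quadratic has its maximum at $D/(8x^2)=O(\sqrt Q/x)=o(x^{-1}\log x)$. The integral over $s$ is thus $(1+o(1))\sqrt{\pi/8}\,\Theta(a,x)/x$. Now (16) and (20) give
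$$e^{2x^2}P(\mathcal E)=\frac{c_0}8\,Ee^{G_m(\eta_0,\eta_1)}\,\Theta(a,x)+o(1).$$

The expectation equals $1$ for $m=2$ and $4$ for $m\ge4$. For $m=3$ it equals $8/3$, since $\max(\eta_0,\eta_1)$ has the law of $\eta_0+\eta_1/2$. In every case it is $K_m/2$.

We have proved (8) with $c_0K_m/8$ in place of $K_m$, where $c_0$ is an absolute constant. The argument for Theorem 2(a), with $m=2$, then yields $P(\|B\|_\infty>x)\sim(c_0/4)e^{-2x^2}$. Kolmogorov's formula gives the prefactor $2$, so $c_0=8$. □

### 5.3. Proof of Theorem 3

*Step 1: a smooth version of $N$.* Let $m_0=\min(m,\lceil x^A\rceil)$, with $A$ large and fixed, and let $k=\lceil e^{x^3}\rceil$. Let $\mathcal L$ consist of the linear functionals
$$f\mapsto2^{-1/p}\sum_{l\le m_0}c_l\big(f(t_l)-f(t_{l-1})\big).$$
Here $(t_l)$ is a partition with points in $k^{-1}\mathbb Z$, and $(c_l)$ runs through a minimal $x^{-4}$-net of the unit ball dual to $\ell_p^{m_0}$. Then $\log|\mathcal L|\le x^C$, and $|\phi|\le N$ for all $\phi\in\mathcal L$. With $\beta=x^3\log|\mathcal L|$, define
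$$F(f)=\frac1\beta\log\Big(\frac1{|\mathcal L|}\sum_{\phi\in\mathcal L}e^{\beta\phi(f)}\Big).$$
We have $\max_\phi\phi-x^{-3}\le F\le N$. The first and second derivatives of $F$ in a direction $f'$ are bounded by $N(f')$ and $\beta N(f')^2$.

We claim that $F(Z)\ge N(Z)-x^{-2}$ outside an event of probability $O(e^{-3x^2})=o(1/d)$. By Lemma 2 we may assume $\|Z\|_{(q)}\le4x$. Keeping the $r$ largest increments of a partition needs at most $2r+1$ intervals, and it loses at most $4x\,r^{1/p-1/q}$ in $\ell_p$ norm. Thus the restriction to $m_0$ intervals costs $O(x^{-3})$, and so does the net.

It remains to move the partition points to the grid. Put $\delta=x^{-4}/m_0$ and call $a_i$ large if $|a_i|>\delta x^{-4}$. There are at most $x^C$ large weights. With probability at least $1-x^C/k$, no two of their $U_i$ share a cell.

Apply Lemma 2(b) to the other weights, with $c_i=a_ix^4/\delta$. With probability at least $1-Cke^{-x^4}$, their centered process has oscillation at most $\delta$ on every cell. On each cell, $Z$ then consists of at most one jump plus a function of oscillation at most $2\delta$.

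Move the points before that jump to the left end of the cell and the others to the right end. If there is no such jump, split at the midpoint. This preserves order and costs at most $4m_0\delta=4x^{-4}$, which proves the claim.

Now put $\gamma=x^{3/2}$ and
$$\Phi(f)=\big(1+e^{-\gamma(F(f)-x)}\big)^{-1}.$$
Its first and second directional derivatives are bounded by $\gamma\Phi(f)N(f')$ and $x^C\Phi(f)N(f')^2$. Outside the exceptional event,
$$|\Phi(Z)-\mathbf 1\{N(Z)>x\}|\le2e^{-\gamma|N(Z)-x|}.$$
Furthermore,
$$e^{2x^2}Ee^{-\gamma|N(Z)-x|}=\int_0^\infty e^{2x^2}P\big(|N(Z)-x|<u/\gamma\big)e^{-u}\,du.$$
For fixed $u$, the integrand tends to zero uniformly in $a$, by Theorem 1 and Lemma 1. By Theorem 2(b), it is at most $Ce^{-u/2}$. Hence
$$E\big|\Phi(Z)-\mathbf 1\{N(Z)>x\}\big|=o(1/d).\tag{21}$$

*Step 2: interpolation.* For $\rho\in[0,1]$, let the rows $(U_{ij})_j$, $i\le n$, be independent. With probability $\rho$ a row repeats a single uniform variable, and otherwise its entries are independent uniform variables. Write $a^j=(a_{ij})_i$ and $e_u=\mathbf 1_{[u,1]}$, and set
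$$Z_j=\sum_ia_{ij}e_{U_{ij}},\qquad \Phi_j=\Phi(Z_j),\qquad S=\sum_j\Phi_j,\qquad \Psi(\rho)=E_\rho\prod_j(1-\Phi_j).$$
Each $Z_j$ has the law of $Z_{a^j}$. By (21), $\Psi(1)$ equals the probability in Theorem 3 up to $o(1)$. By (21) and Theorem 1, $\Psi(0)$ equals the exponential there up to $o(1)$. It suffices to show that $\Psi'\to0$ uniformly.

Differentiating the product measure gives $\Psi'(\rho)=E_\rho\sum_i\Delta_i$, where
$$\Delta_i=\int_0^1\prod_j(1-\varphi_{ij}(u))\,du-\prod_j\int_0^1(1-\varphi_{ij}(u))\,du,\qquad \varphi_{ij}(u)=\Phi\big(Z_j+a_{ij}(e_u-e_{U_{ij}})\big).$$
Let $\kappa=e^\gamma$, and note that $\kappa=d^{o(1)}$. Since $N(e_u-e_{u'})\le1$, the derivative bounds give
$$\Phi_j/\kappa\le\varphi_{ij}\le1,\qquad |\varphi_{ij}-\Phi_j|\le\gamma\kappa|a_{ij}|\Phi_j,$$
$$\varphi_{ij}(u)=\Phi_j+a_{ij}\big(\chi_j(u)-\chi_j(U_{ij})\big)+O(x^C\kappa a_{ij}^2\Phi_j).$$
Here $\chi_j(u)$ is the derivative of $\Phi$ at $Z_j$ in the direction $e_u$. It satisfies $|\chi_j|\le\gamma\Phi_j$ and does not depend on $i$.

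Expand the polynomial $\prod_j(1-v_j)$ around $(\Phi_j)$ in both terms of $\Delta_i$. The terms of order zero and one cancel. At intermediate points, the third derivatives are bounded by $e^{3-S/\kappa}$. With covariances taken in $u$, we obtain
$$\Delta_i=\sum_{j<k}\operatorname{Cov}(\varphi_{ij},\varphi_{ik})\prod_{l\ne j,k}(1-\Phi_l)+O\Big(x^C\kappa^3e^{-S/\kappa}\sum_{j<k<l}|a_{ij}a_{ik}a_{il}|\Phi_j\Phi_k\Phi_l\Big),$$
$$\operatorname{Cov}(\varphi_{ij},\varphi_{ik})=a_{ij}a_{ik}\operatorname{Cov}(\chi_j,\chi_k)+O\big(x^C\kappa^2|a_{ij}a_{ik}|(|a_{ij}|+|a_{ik}|)\Phi_j\Phi_k\big).$$
When we sum over $i$, the leading terms vanish by orthogonality.

Put $r_{jk}=(\sum_ia_{ij}^2a_{ik}^2)^{1/2}$. Then $\sum_i|a_{ij}a_{ik}a_{il}|\le r_{jk}$ for every $l$, so
$$|\Psi'(\rho)|\le x^C\kappa^3\,E_\rho\Big[(1+S)e^{-S/\kappa}\sum_{j\ne k}r_{jk}\Phi_j\Phi_k\Big].$$
The rows of a matrix with orthonormal columns have norm at most one. Hence $\sum_kr_{jk}^2\le1$, and for $\vartheta>0$ at most $d^{1+2\vartheta}$ pairs have $r_{jk}>d^{-\vartheta}$. For the other pairs, use $(1+S)S^2e^{-S/\kappa}\le C\kappa^3$. This yields
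$$|\Psi'(\rho)|\le d^{-\vartheta+o(1)}+d^{1+2\vartheta+o(1)}\max_{j\ne k}E_\rho\Phi_j\Phi_k.\tag{22}$$

*Step 3: a bound for pairs.* With $x'=x-x^{3/4}$, we have
$$\Phi_j\le\mathbf 1\{N(Z_j)>x'\}+e^{-x^{9/4}}.$$
By Lemma 4, outside an event of probability $Ce^{-(2+c)x'^2}$, the inequalities $N(Z_j)>x'$ and $N(Z_k)>x'$ imply that $|Z_j(1/2)|$ and $|Z_k(1/2)|$ are both at least $0.9x'$.

Condition on the set $\mathcal S$ of repeating rows. Then $Z_j(1/2)\pm Z_k(1/2)$ is a Rademacher sum with variance
$$\frac12\pm\frac12\sum_{i\in\mathcal S}a_{ij}a_{ik}\le\frac34.$$
The inequality holds because orthogonality gives $|\sum_{i\in\mathcal S}a_{ij}a_{ik}|\le\frac12\sum_i|a_{ij}a_{ik}|\le\frac12$. By Hoeffding's inequality, both midpoint values are that large with probability at most $4e^{-2.16x'^2}$.

Consequently $E_\rho\Phi_j\Phi_k\le d^{-1-c_1}$ for some $c_1>0$ and all large $d$. Taking $\vartheta=c_1/3$ in (22) completes the proof. □
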